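# Sharp Limits of Overlapping Community Detection in Persistent Mixed Membership Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long a panel must be before the groups of a mixed membership stochastic block vector autoregression can be found. We consider one lag, Gaussian innovations, unknown means, nearly balanced groups and finitely many membership vectors. Existing guarantees need at least as many observations $T$ as series $N$. We show that this order is unavoidable in dense networks whose roots stay away from one. Our main results concern persistent panels with weakly coupled groups, under explicit conditions on the network density and the distance to the unit root. There the required length is governed by a small electrical network, in which each overlapping series is a conductor between its groups. When the $N_O$ overlapping series dominate this network, consistent clustering is possible if and only if $T\gg\sqrt N+N_O$. For exact recovery, large conductances give a sharp threshold in terms of effective resistances. Small conductances give no sharp threshold, and the optimal success probability has a Brownian limit. A polynomial-time two-step algorithm attains these limits.

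**Keywords:** Vector autoregression, Overlapping communities, Minimax lower bound, Local to unity, Effective resistance

**JEL Codes:** C32, C38, C55

## 1 Introduction

Block models for the coefficients of a vector autoregression (VAR) describe panels in which spillovers are concentrated within latent groups. Guðmundsson and Brownlees (2021) introduced such a model, and Xu (2026) extended it to series with several memberships. Xu's bound on the misclustered fraction contains the term $N^3/T$, and he asks that both $N/T$ and $N_O/N$ be limited, where $N_O$ counts the overlapping series. We ask how far these requirements can be lowered.

The answer depends on persistence. The model has a scale parameter $\phi$, and Xu ensures stability by taking $\phi<1$. This confines all roots to modulus below $1/2$, whereas his application reports an estimated root of $0.828$. The model is in fact stable for every $\phi<2$. For fixed $\phi<2$ and average degree at least $N^{1/2+\varepsilon}$, we prove that no method is consistent when $T=o(N)$.

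Much shorter panels suffice when $\phi\to2$ and the groups are weakly coupled. This regime lies outside the uniform mixing assumption of Xu (2026). Each group then carries its own near-integrated trend, and a series is classified by the trend it follows. An overlapping series pulls the trends of its groups together, and so makes every other series harder to classify. In the language of Phillips (1987), overlap acts as a local-to-unity parameter.

We solve this problem for the Gaussian one-lag model with unknown means, under Assumptions 1 and 2 below. As an illustration, take two equal groups in a dense network, coupled mainly by $N_O\sim N^\gamma$ series that belong equally to both.

- Consistent clustering is possible if and only if $T/(\sqrt N+N_O)\to\infty$.
- If $1/2\le\gamma<1$, exact recovery has a sharp threshold at $T=4N_O(\sqrt{\log N}+\sqrt{\log N_O})^2$.
- If $0<\gamma<1/2$ and $T\sim x\sqrt{N\log N}$, the optimal probability of exact recovery tends to $\mathbb P(\omega^2>2(1+\sqrt\gamma)^2/x^2)$, where $\omega^2$ has the Cramér–von Mises distribution.

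The general result covers any fixed number of groups and a polynomial range of permitted error counts.

Three lines of work are close to ours. The first is group detection from time series. For block VARs, Martin et al. (2026) obtain consistency when $T$ exceeds $N$ by logarithmic factors, and exact recovery when $T\gtrsim N^2\log^2N$. They note that dependence enlarges the eigengap, but their sufficient length is at least of order $N$ at every spectral radius. Chevallier and Ost (2024) show that order $N$ is nearly optimal for a binary mean-field chain, and our Proposition 1 is a VAR counterpart of their lower bound. That strong interaction can reduce sample size is known for independent draws from the Ising blockmodel (Berthet, Rigollet and Srivastava, 2019).

The second line is the aggregation of weakly coupled systems, from Simon and Ando (1961) to Min and Mallada (2023). We borrow from it the reduction to group dynamics. The link between fluctuations and effective resistance is also classical. In our problem the network is unobserved, and the object is the statistical limit.

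The third line supplies tools: planting a Gaussian shift at a random location (Ingster, 1997), the radii that govern variable selection (Butucea et al., 2018), a determinant identity for Gaussian mixtures (Cai, Ma and Wu, 2015), and cross-sectional averages as factor proxies (Pesaran, 2006). To our knowledge, the thresholds and limit law below are new, as is the dependence of the optimal length on overlap.

Section 2 defines the model and Section 3 the algorithm. Section 4 states the results, Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The largest absolute column and row sums are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Limits are taken as $N\to\infty$, and $c,C$ denote positive constants. We write $X\prec a$, or $X=O_\prec(a)$, if the norm of $X$ is at most $a(\log N)^C$ with probability tending to one. Bounds on rows hold for all rows simultaneously.

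## 2 The Mixed Membership Model

### 2.1 The Vector Autoregression

Fix $k\ge2$ and a finite set $\Theta$ of probability vectors in $\mathbb R^k$ that contains the unit vectors $e_1,\dots,e_k$. Series $i$ has a *type* $\pi_i\in\Theta$, and $N_\theta\ge1$ series have type $\theta$. A series is *pure* if its type is a unit vector. The other $N_O$ series are *overlapping*.

Put $n=N/k$ and $B=b(I+Q)$, where $0<b\le1$ and $Q$ is symmetric with zero diagonal and entries in $[0,1]$. The degree scale is $d=nb$.

**Definition 1.** Independently for all ordered pairs, let $W_{ij}$ be uniform on $[\underline u,\overline u]$ with probability $\pi_i'B\pi_j$, and zero otherwise. Here $0\le\underline u<\overline u$ are fixed. Let $D$ be diagonal with $D_i=\sum_j(W_{ij}+W_{ji})$, and set $\Phi=\phi D^{-1/2}WD^{-1/2}$ with $0<\phi<2$ and $0/0=0$. We observe only
$$Y_t=\mu+X_t,\qquad t=1,\dots,T,$$
where $X_t=\Phi X_{t-1}+\epsilon_t$ is stationary given $W$, and the $\epsilon_t$ are independent $N(0,I)$.

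This is Xu's MMSB-VAR(1) with fixed stickiness vectors and standard normal innovations, as in his simulations. Its intercept $(I-\Phi)\mu$ is unrestricted. Rescaling the weights does not change $\Phi$, so we give them mean one and write $\kappa>1$ for their second moment. The counts $N_\theta$ and the parameters $b,Q,\phi$ may depend on $N$.

Put $\rho=\phi/2$. For complex $x$,
$$|x^*\Phi x|\le\rho\sum_{i,j}W_{ij}\Big(\frac{|x_i|^2}{D_i}+\frac{|x_j|^2}{D_j}\Big)\le\rho|x|^2. \tag{1}$$
Hence the spectral radius is at most $\rho<1$, and $\|\Phi\|\le2$.

An estimator returns a partition of the series. Its error $|\mathcal M|$ is the least number of series that must be moved to obtain the partition by type. In the lower bounds, estimators may be randomized and may know everything except $W$, $\mu$ and the assignment $\boldsymbol\pi$ of types to series. "Uniformly" refers to $(\boldsymbol\pi,\mu)$.

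### 2.2 The Overlap Network

**Definition 2.** Join groups $a\ne a'$ by the conductance $c_{aa'}$, and join each group to the ground by the conductance $g$, where
$$c_{aa'}=nQ_{aa'}+\sum_i\pi_{ia}\pi_{ia'},\qquad g=n(1-\rho)+\frac{\kappa-b}{2b}.$$
The grounded Laplacian and the resistance between two types are
$$L=gI+\sum_{a<a'}c_{aa'}(e_a-e_{a'})(e_a-e_{a'})',\qquad \mathcal R(\theta,\theta')=(\theta-\theta')'L^{-1}(\theta-\theta').$$

For pure types, $\mathcal R$ is the usual effective resistance. The second term of $g$ is damping caused by random imbalances between in-degrees and out-degrees. The basic time scale is
$$\tau=\sqrt N+\|L\|\asymp\sqrt N+N_O+N\|Q\|+N(1-\rho)+1/b.$$

## 3 Algorithm

### 3.1 Step 1

Least squares estimation of $\Phi$ is unavailable when $T<N$, so the first step clusters the series themselves.

> **Algorithm 1.** *Input: a panel and $k$.*
> 1. De-mean each series and take the best rank-$k$ approximation of the resulting matrix.
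> 2. Cluster its rows by $k$-means, to within a constant factor of the optimal cost.

### 3.2 Step 2

The second step separates all types, including the overlapping ones. It takes a permitted number of errors $K$, with $K=0$ for exact recovery.

> **Algorithm 2.** *Input: the panel, $k$, $|\Theta|$ and $K$.*
> 1. Run Algorithm 1 on the first $T_1=\lfloor T/\log\log N\rfloor$ periods.
> 2. On the periods $t>2T_1$, de-mean each series and regress it on the $k$ cluster averages. Let $x_i$ be the vector of fitted values.
> 3. Keep each $x_i$ independently with probability $\min\{1,\log N/(K+1)\}$. Split the kept points into $|\Theta|$ clusters by single linkage.
> 4. Give every series the label of its nearest kept point.

Both algorithms run in polynomial time. Neither uses $B$, $\phi$ or the counts $N_\theta$.

## 4 Theoretical Analysis

### 4.1 Population Analysis

Put $\nu=d^{-1/2}+\tau/N$.

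**Assumption 1.** $|N_{e_a}-n|=O(\tau)$ for every $a$.

**Assumption 2.** For some fixed $\varepsilon>0$, $\ \tau/d^2+\nu^2(\tau/g)^3\le N^{-\varepsilon}$.

The first term in Assumption 2 keeps individual coefficients, which have size $1/d$, below the sampling noise. The second forces $\phi\to2$, $\|Q\|\to0$ and $N_O/N\to0$. It also prevents the ground conductance from being too small. Section 5 gives explicit ranges.

In Lemmas 1–3 both assumptions hold and $\tau\le T\le\tau\log^2N$. This range contains all our thresholds, and a longer panel can be truncated. Let $Z$ be the $N\times k$ matrix with rows $\pi_i'/\sqrt n$.

**Lemma 1.** *With probability tending to one, $\Phi=U\Lambda V'+R$, where $U$ and $V$ are $N\times k$, $V'V=V'U=I$, $RU=0$, $V'R=0$, and:*

1. *$\|R\|\prec d^{-1/2}$ and $\sum_{s\ge0}(\|R^s\|_1+\|R^s\|_\infty)\le C$.*
2. *The rows of $U-Z$ and $V-Z$ are $O_\prec(\nu/\sqrt N)$.*
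3. *$\|I-\Lambda-L/n\|\prec\nu\tau/N$.*

Thus the group trends $f_t=V'X_t$ are close to the stationary $k$-dimensional process
$$f^\circ_t=(I-L/n)f^\circ_{t-1}+\eta_t,\qquad \eta_t=V'\epsilon_t\sim N(0,I_k).$$
With bars denoting time averages, define
$$\Omega=\frac1n\sum_{t=1}^T(f_t^\circ-\bar f^\circ)(f_t^\circ-\bar f^\circ)',\qquad \Delta(\theta,\theta')^2=(\theta-\theta')'\Omega(\theta-\theta'),\qquad \sigma=\frac{T}{\|L\|+N/T}.$$
The law of $\Omega$ depends only on $L/n$, $n$ and $T$.

**Lemma 2.**

1. *$1/\lambda_{\min}(\Omega)=O_p(1/\sigma)$.*
2. *Some two pure types satisfy $\mathbb E\Delta^2\le C\sigma$.*
3. *If $T'/T\to1$, computing $\Delta$ from the last $T'$ periods changes it by a factor $1+o_p(1)$.*

### 4.2 Optimality of Step 1

The lower bounds rest on disguising a few series as a common type $\theta^*$, which may be any probability vector. Write $\epsilon_t=V\eta_t+P\zeta_t$, where $P=I-VV'$ and the $\zeta_t$ are independent $N(0,I_N)$, independent of $(W,\eta)$. Define
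$$h_i'=\theta^{*\prime}Z'U\Lambda^{-1}/\sqrt n-U_{i\cdot},\qquad \psi_{it}=h_i'(f_t-\bar f).$$
For a set $\mathcal I$ of series, let $\mathbb Q$ be the law obtained by adding $\psi_{it}$ to $\zeta_{it}$ for $i\in\mathcal I$ and $1\le t\le T$. If the event of Lemma 1 fails, take any orthonormal $V$ and put $\psi=0$.

**Lemma 3.** *We have $|\psi_{i\cdot}|=\Delta(\theta^*,\pi_i)+o_p(1)$ uniformly in $i$. If $|\mathcal I|$ is bounded, the law of the de-meaned panel under $\mathbb Q$ is within $o(1)$ in total variation of a law that depends only on $\mathcal I$, $\theta^*$ and the types outside $\mathcal I$.*

The lemma averages over the unobserved edges of the disguised series, including their effect on the normalization $D$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *If $T/\tau\to\infty$ and $T\le\tau\log^2N$, Algorithm 1 satisfies, uniformly,*
$$\frac{|\mathcal M|}{N}=O_p\Big(\frac{\|L\|}{T}+\frac N{T^2}\Big).$$
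2. *If $T=O(\tau)$, no estimator has $|\mathcal M|/N\to0$ in probability uniformly.*

When overlap dominates $L$, the relevant ratio is therefore $N_O/T$. The term $N/T^2$ arises because, with unknown means, a trend is informative only once it has moved. Without persistence no such gain is possible.

**Proposition 1.** *In place of Assumptions 1 and 2, suppose that $\phi\le2-c$, $\min_aN_{e_a}\ge cN$ and $d\ge N^{1/2+\varepsilon}$. If $T=o(N)$, no estimator has $|\mathcal M|/N\to0$ in probability uniformly.*

### 4.3 Optimality of Step 2

Let $K$ be an integer with $0\le K\le N^{1-\varepsilon}$ and $K/\min_\theta N_\theta\to0$. Define
$$r_\theta=\sqrt{2\log\frac{N_\theta}{K+1}},\qquad \Gamma=\min_{\theta\ne\theta'}\frac{\Delta(\theta,\theta')}{r_\theta+r_{\theta'}},$$
where division by zero gives $+\infty$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\tau\le T\le\tau\log^2N$, and fix $\delta\in(0,1)$.*

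1. *Algorithm 2 satisfies $\inf_{\boldsymbol\pi,\mu}\mathbb P(|\mathcal M|\le K)\ge\mathbb P(\Gamma>1+\delta)-o(1)$.*
2. *Every estimator satisfies $\inf_{\boldsymbol\pi,\mu}\mathbb P(|\mathcal M|\le K)\le\mathbb P(\Gamma>1-\delta)+o(1)$.*

Geometrically, each type forms a Gaussian cloud, and all but about $K$ of its points lie in a ball of radius $r_\theta$. Recovery is possible when the balls are disjoint. Their centres are random, and the size of $L$ decides whether this randomness averages out.

**Corollary 1.** *In the setting of Theorem 2, suppose that the smallest eigenvalue of $L$ on $\mathbf 1^\perp$ is of larger order than $\sqrt{N/\log N}$. Put*
$$T^*=\max_{\theta\ne\theta'}\frac{2(r_\theta+r_{\theta'})^2}{\mathcal R(\theta,\theta')}.$$
*If $T\ge(1+\delta)T^*$, Algorithm 2 makes at most $K$ errors with probability tending to one. If $T\le(1-\delta)T^*$, the worst-case probability of at most $K$ errors tends to zero for every estimator.*

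**Corollary 2.** *In the setting of Theorem 2, suppose that $\|L\|=o(\sqrt{N/\log N})$, $T/\sqrt{N\log N}\to x\in(0,\infty)$ and $r_\theta^2/(2\log N)\to\gamma_\theta$. Let $\mathcal G=\int_0^1(\mathbb B-\bar{\mathbb B})(\mathbb B-\bar{\mathbb B})'$, where $\mathbb B$ is a standard Brownian motion in $\mathbb R^k$. The minimax probability of at most $K$ errors converges to*
$$\mathbb P\Big(kx^2(\theta-\theta')'\mathcal G(\theta-\theta')>2(\sqrt{\gamma_\theta}+\sqrt{\gamma_{\theta'}})^2\ \text{ for all }\theta\ne\theta'\Big).$$
*This limit lies strictly between zero and one, and Algorithm 2 attains it.*

## 5 Examples

**Dense networks.** Take two equal pure groups, fixed $b$ and $Q_{12}=\log N/N$. Let $N_O\sim N^\gamma$ series have type $(\frac12,\frac12)'$, where $0<\gamma<1$. Put $\gamma_+=\max\{\gamma,\frac12\}$ and $1-\rho=N^{\alpha-1}$. Both assumptions hold, and $\tau\asymp\sqrt N+N_O$, whenever
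$$(5\gamma_+-2)/3<\alpha<\gamma_+.$$
This interval is nonempty for every $\gamma$.

For $\gamma\ge1/2$, the resistance between a pure type and the overlapping type is asymptotic to $1/N_O$. Theorem 1 and Corollary 1 give the following limits.

| Goal | Limit on $T$ |
|---|---|
| $o_p(N)$ errors, the criterion of Xu's Theorem 1 | $T/N_O\to\infty$ |
| $o_p(N_O)$ errors, the scale of Xu's Theorem 2 | sharp threshold $4N_O\log(N/N_O)$ |
| no errors | sharp threshold $4N_O(\sqrt{\log N}+\sqrt{\log N_O})^2$ |

The middle row uses sequences $K=o(N_O)$ with $K\ge\lfloor N_O/\log N\rfloor$. For $\gamma<1/2$, Corollary 2 gives the formula in the Introduction, with $\omega^2=\mathcal G_{11}$.

**Sparser networks.** Let $d=N^a$ with $1/3<a<1/2$. Let the groups be balanced, and let $N_O$, $N\|Q\|$ and $N(1-\rho)$ be $O(N/d)$. Then $\tau\asymp g\asymp N^{1-a}$. Consistency requires $T\gg N^{1-a}$, however close $\phi$ is to $2$.

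## 6 Conclusion

In persistent panels satisfying our assumptions, a $k\times k$ conductance matrix determines the sample length needed to find overlapping groups. That length can be as small as $\sqrt N$ in order, and it is proportional to the number of overlapping series once they dominate. Several lags, non-Gaussian innovations, a continuum of membership vectors and parameters outside Assumption 2 are not covered by Theorems 1 and 2.

## Appendix A. Proof of Results

We have $cN/d\le g\le\tau$ and $\tau\ge\sqrt N$. Assumption 2 therefore gives $d\ge N^{1/4}$ and $g\ge N^{1/6}$. It also shows that each of
$$\frac{\nu\tau}g,\qquad \nu^2\Big(\frac\tau g\Big)^3,\qquad \Big(\tau+\frac Ng\Big)\Big(\frac1N+\frac1{d^2}+\frac1{dg}\Big) \tag{2}$$
is $O(N^{-c})$. Logarithmic factors multiplying these quantities are harmless.

**Proof of Lemma 1.** We have $\mathbb EW=dZ(I+Q)Z'$, $Z'Z=I+O(\tau/N)$ and $\mathbb ED_i=2d(1+O(\tau/N))$. The scalar and matrix Bernstein inequalities give the following, with probability tending to one:

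- Every series has at most $Cd$ incident edges, and $|D_i/(2d)-1|\prec\nu$.
- $\|W-\mathbb EW\|\prec\sqrt d$.
- The rows of $(W-\mathbb EW)Z$ and $(W-\mathbb EW)'Z$ are $O_\prec(\sqrt{d/N})$.

The symmetric matrix $\bar\Phi=\phi D^{-1/2}(\mathbb EW)D^{-1/2}$ has rank $k$, with $\|\Phi-\bar\Phi\|\prec d^{-1/2}$ and $\|\bar\Phi-ZZ'\|\prec\nu$. Let $\Pi$ and $\bar\Pi$ be the Riesz projectors of $\Phi$ and $\bar\Phi$ for the circle $|z-1|=1/2$. The resolvent identity gives $\|\Pi-\bar\Pi\|\prec d^{-1/2}$, and hence $\|\Pi-ZZ'\|\prec\nu$. Put
$$V=\Pi'Z(Z'\Pi\Pi'Z)^{-1/2},\quad U=\Pi V,\quad \Lambda=V'\Phi U,\quad R=\Phi(I-\Pi).$$
Then $\Pi=UV'$ and the algebraic claims hold. Also $U-Z$, $V-Z$ and $\Lambda-I$ are $O_\prec(\nu)$. Since $R=(\Phi-\bar\Phi)(I-\Pi)+\bar\Phi(\bar\Pi-\Pi)$, we get $\|R\|\prec d^{-1/2}$.

*Parts 1 and 2.* If $\|E\|\le N^{-c}$ and $\|E\|_\infty\le C$, then $\|E^s\|_\infty\le\min\{C^s,N^{1/2-cs}\}$. Thus $\sum_s2^s\|E^s\|_\infty=O(1)$. This applies to $E=\Phi-ZZ'$ and to its transpose. By the Bernstein bounds, the rows of $EZ$ and $E'Z$ are $O_\prec(\nu/\sqrt N)$. Iterating $U\Lambda=Z(Z'U)+EU$ gives
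$$U=\sum_{s\ge0}E^sZ(Z'U)\Lambda^{-s-1},$$
which proves part 2 for $U$. Transposition proves it for $V$. The entries of $U\Lambda V'$ are now $O(1/N)$. So the same summability argument applies to $R$ and $R'$, proving part 1.

*Part 3.* Put $V_0=D^{1/2}Z/\sqrt{2d}$, $J=I-\Phi$ and $G=(I-R)^{-1}(I-\Pi)$. Since $JGJ=(I-\Pi)J$,
$$(V_0'U)(I-\Lambda)(V'V_0)=V_0'JV_0-(J'V_0)'G(JV_0). \tag{3}$$
The matrices $V_0'U$, $V'V_0$ and $V_0'V_0$ equal $I+O_\prec(\nu)$, and $G=I-V_0V_0'+O_\prec(\nu)$. With $S_\pm=D^{-1/2}(W\pm W')D^{-1/2}$, we have
$$J=(1-\rho)I+\rho(I-S_+)-\rho S_-.$$
We need four estimates. They use $\sum_{\pi_i\ne\pi_j}\mathbb EW_{ij}^2=O(d\tau)$ and $1/d=O(\tau/N)$.

(a) We have
$$V_0'(I-S_+)V_0=\frac1{2dn}\sum_{i,j}W_{ij}(\pi_i-\pi_j)(\pi_i-\pi_j)'.$$
Its fluctuation is $O_\prec(\sqrt{\tau/d}/N)$. Its mean is $(L-gI)/n+O(\tau^2/N^2)$. Indeed, pairs of pure series give the terms in $Q$, and pairs with exactly one overlapping series give the remaining terms by the identity
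$$\sum_a\theta_a(\theta-e_a)(\theta-e_a)'=\sum_{a<a'}\theta_a\theta_{a'}(e_a-e_{a'})(e_a-e_{a'})'.$$

(b) Row $i$ of $(I-S_+)V_0$ is $(2dnD_i)^{-1/2}\sum_j(W_{ij}+W_{ji})(\pi_i-\pi_j)'$. Each sum has mean $O(d\tau/N)$, because $\sum_a\pi_{ia}(\pi_i-e_a)=0$. Their variances total $O(d\tau)$. Hence $\|(I-S_+)V_0\|\prec\tau/N$.

(c) The matrix $V_0'S_-V_0=(2dn)^{-1}\sum_{i,j}(W_{ij}-W_{ji})\pi_i\pi_j'$ is centred. It is $O_\prec((dN)^{-1/2})$, hence $O_\prec(\nu\tau/N)$.

(d) Row $i$ of $S_-V_0$ is $(2dnD_i)^{-1/2}o_i'$, where $o_i=\sum_j(W_{ij}-W_{ji})\pi_j$. We have $\mathbb E\sum_io_io_i'=2dn(\kappa-b)I+O(d\tau)$. Entries of $o_io_i'$ have variance $O(d^2)$. For $i\ne j$, the vectors $o_i$ and $o_j$ share only $W_{ij}-W_{ji}$, so the corresponding covariances are $O(b)$. Chebyshev's inequality gives
$$(S_-V_0)'(S_-V_0)=\frac{\kappa-b}{2d}I+O_\prec(\nu/d).$$

By (a) and (c), $V_0'JV_0=(1-\rho)I+(L-gI)/n+O_\prec(\nu\tau/N)$. By (b), $JV_0=-S_-V_0+O_\prec(\tau/N)$ and $J'V_0=S_-V_0+O_\prec(\tau/N)$. With (c) and (d), this gives
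$$-(J'V_0)'G(JV_0)=\frac{\kappa-b}{2d}I+O_\prec(\nu\tau/N).$$
The right side of (3) is therefore $L/n+O_\prec(\nu\tau/N)$, and part 3 follows. ∎

*Consequences.* From now on we work on the event of Lemma 1, including the Bernstein bounds. We have $X_t=Uf_t+z_t$, where
$$f_t=\Lambda f_{t-1}+\eta_t,\qquad z_t=\sum_{s\ge0}R^s(I-\Pi)\epsilon_{t-s}=\sum_{s\ge0}R^s\{P\zeta_{t-s}+(V-U)\eta_{t-s}\}. \tag{4}$$
Given $W$, the array $(z_t)$ has covariance of bounded spectral norm. By (2), $\|\Lambda\|\le1-g/(2n)$, so $f_t$ and $f_t^\circ$ have second moments $O(N/g)$. Moreover,
$$f_t-f_t^\circ=\sum_{s\ge0}\Lambda^s(\Lambda-I+L/n)f^\circ_{t-1-s}.$$
Minkowski's and Markov's inequalities now give
$$\frac1N\sum_{t\le T}|f_t|^2\prec\frac\tau g,\qquad \frac1N\sum_{t\le T}|f_t-f_t^\circ|^2\prec\nu^2\Big(\frac\tau g\Big)^3. \tag{5}$$

**Proof of Lemma 2.** Every nonnegative centred-Gaussian quadratic form $q\not\equiv0$ satisfies
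$$\mathbb P(q\le u\,\mathbb Eq)\le C\sqrt u, \tag{6}$$
because $\mathbb Ee^{-sq}\le(1+2s\mathbb Eq)^{-1/2}$. In an eigenbasis of $L$, the coordinates of $f^\circ$ are independent AR(1) processes with coefficients $1-\alpha$, where $0<\alpha\le\|L\|/n$.

*Part 1.* On vectors with $x_1=0$, the precision form of one coordinate is at most $2\sum_t(x_t-x_{t-1})^2+2\alpha^2|x|^2$. Comparison with the Laplacian of a path shows that the $l$th largest eigenvalue of its covariance is at least $c/(l^2/T^2+\alpha^2)$, for $l<T$.

Condition on the other coordinates. Together with the constant vector they span at most $k$ dimensions. By interlacing, the expected squared distance from this span is at least
$$\sum_{k<l<T}\frac c{l^2/T^2+\alpha^2}\ge\frac{cT^2}{1+T\alpha}\ge cn\sigma.$$
The trace of $\Omega^{-1}$ is $n$ times the sum of the $k$ inverse squared distances. Apply (6).

*Part 2.* Let $v=e_a-e_{a'}$, where $c_{aa'}$ is the largest conductance. The stationary variance gives
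$$\mathbb E\Delta^2\le Tv'L^{-1}v\le\frac{2T}{2c_{aa'}+g}\le\frac{CT}{\|L\|}.$$
The bound $\mathbb E(v'(f_t^\circ-f_1^\circ))^2\le2|v|^2(t-1)$ gives $\mathbb E\Delta^2\le CT^2/N$. The smaller bound is at most $C\sigma$.

*Part 3.* The function $m(s)=\mathbb E((\theta-\theta')'(f_s^\circ-f_0^\circ))^2$ is increasing and concave, with $m(0)=0$. Therefore
$$n\mathbb E\Delta^2=\sum_{s<T}(1-s/T)m(s)\ge cTm(T).$$
Shortening the window lowers $\Delta^2$ pathwise, and lowers this sum by at most $(T-T')m(T)$. Apply Markov's inequality and (6). ∎

**Proof of Lemma 3.** Lemma 1 gives $h_i=(\theta^*-\pi_i)/\sqrt n+O_\prec(\nu/\sqrt N)$. The first claim follows from (5) and (2). The second takes four steps.

*Reduction to a linear transformation.* Let $H$ have rows $h_i'$ for $i\in\mathcal I$, and zero rows elsewhere. Put $\psi_t=H(f_t-\bar f)$ for $1\le t\le T$, and $\psi_0=0$. Change the shift of $\zeta_t$ from $\psi_t$ to $\psi_t-RP\psi_{t-1}$. The squared norm of this change is $O_\prec(\tau/(dg))$. Conditionally on $(W,\eta)$, it therefore costs $o(1)$ in total variation.

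Since $\Phi P=RP=PRP$, the new shift moves $X_t$ by exactly $P\psi_t$. After de-meaning, the panel equals that of $(I+M)X_t$, where $M=PHV'$ and $\|M\|_F=O(N^{-1/2})$.

We may also start $X$ from zero at time $-T_0$, where $T_0=\lceil(N/g)\log^2N\rceil$. This changes $X_0$ by $\Phi^{T_0}X_{-T_0}$, whose mean norm is $o(1)$. The remaining part of $X_0$ is independent of this term and has covariance at least $I$. By the Markov property, the cost is $o(1)$. Put $\bar T=T+T_0\prec\tau+N/g$.

*A reference model.* Let $W^-$ be $W$ with the rows and columns in $\mathcal I$ set to zero, and let $\Phi^-$ be its normalized coefficient matrix. Let $v$ be $Z\theta^*/\sqrt n$ with its entries in $\mathcal I$ set to zero. Obtain $\Phi_0$ from $\Phi^-$ by putting $v'$ in each row of $\mathcal I$. The law of $\Phi_0$ does not depend on the types in $\mathcal I$.

The residuals of $(I+M)X_t$ under $\Phi_0$ are
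$$u_t=(I+M)\epsilon_t+\Xi X_{t-1},\qquad \Xi=(I+M)\Phi-\Phi_0(I+M).$$
The path is a function of $\Phi_0$ and $u=(u_t)_{-T_0<t\le T}$. It thus suffices to show that $(W^-,u)$ is within $o(1)$ of a pair in which $u$ is standard normal and independent of $W^-$.

*Reduction to a moving average.* Write $\Phi=\Phi^-+\Xi_1+\Xi_2$, where $\Xi_1$ consists of the rows and columns of $\Phi$ in $\mathcal I$. It has $O(d)$ nonzero entries, each $O(1/d)$, so $\|\Xi_1\|_F^2=O(1/d)$.

Let $\mathcal N$ be the set of $O(d)$ neighbours of $\mathcal I$. Deleting $\mathcal I$ changes the remaining degrees only on $\mathcal N$, and there by $O(1)$. Hence
$$|(\Xi_2)_{jl}|\le\frac Cd\,\Phi_{jl}\{1_{\mathcal N}(j)+1_{\mathcal N}(l)\}.$$
It follows that $\|\Xi_2\|_F=O(1/d)$. The vector of absolute row sums of $\Xi_2$ is bounded by $(C/d)(1_{\mathcal N}+\Phi1_{\mathcal N})$, so $\|\Xi_2U\|=O((dN)^{-1/2})$. In particular,
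$$\|\Xi-\Xi_1\|_F^2=O(1/N+1/d^2).$$

Next, $\Phi_0H=0$ and $\|V'H\|=O(1/N)$, so
$$\Xi U=(U+H)\Lambda-\Phi_0U+O(1/N).$$
By the choice of $h_i$, the rows of $(U+H)\Lambda-\Phi_0U$ in $\mathcal I$ are $O(N^{-3/2})$. Its other rows are those of $(\Xi_1+\Xi_2)U$. Therefore $\|\Xi U\|^2=O(1/(dN))$.

Now $u_t=\epsilon_t+\Xi_1\epsilon_{t-1}+u_t^*$, where
$$u_t^*=M\epsilon_t+(\Xi-\Xi_1)\epsilon_{t-1}+\Xi U\Lambda f_{t-2}+\Xi Rz_{t-2},$$
and variables dated $-T_0$ or earlier are zero. The bounds above give
$$\mathbb E(|u_t^*|^2\mid W)\prec\frac1N+\frac1{d^2}+\frac1{dg}.$$
By (2), $u=(I+G_1+G_2)\epsilon$ with $\|G_2\|_F=o(1)$, where $G_1$ has $\Xi_1$ on its first block subdiagonal. Also $\|G_1\|=o(1)$ and $\|G_1G_1'\|_F^2=O(\bar T/d^2)=o(1)$.

Thus, given $W$, the covariance of $u$ is within $o(1)$ of $I+\mathcal A$ in Frobenius norm, where $\mathcal A=G_1+G_1'$. Both matrices have eigenvalues near one, so the two Gaussian laws are within $o(1)$ in total variation.

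*Averaging over the hidden edges.* Let $\ell_W$ be the density of $N(0,I+\mathcal A)$ relative to $N(0,I)$, set to zero outside the event of Lemma 1. Put $\ell=\mathbb E(\ell_W\mid W^-)$, and write $\mathbb E_0$ for integration under $N(0,I)$.

Let $\tilde W$ be a copy of $W$ that is conditionally independent given $W^-$. When both lie in the event of Lemma 1, Gaussian integration gives
$$\mathbb E_0\ell_W\ell_{\tilde W}=\det(I-\mathcal A\tilde{\mathcal A})^{-1/2}\le\exp\{\tfrac12\operatorname{tr}\mathcal A\tilde{\mathcal A}+\|\mathcal A\tilde{\mathcal A}\|_F^2\}.$$
Here $\|\mathcal A\tilde{\mathcal A}\|_F^2=O(\bar T/d^2)$, and
$$\operatorname{tr}\mathcal A\tilde{\mathcal A}=2(\bar T-1)\operatorname{tr}(\Xi_1'\tilde\Xi_1)\le C\bar T\mathcal C/d^2,$$
where $\mathcal C$ counts the common edges incident to $\mathcal I$. This count is independent of $W^-$. It is a sum of independent indicators with total mean $O(Nb^2)=O(d^2/N)$. Consequently
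$$\mathbb E_0\ell^2\le\exp\{o(1)+(e^{C\bar T/d^2}-1)Cd^2/N\}=1+o(1).$$
Since $\mathbb E\mathbb E_0\ell\to1$, we obtain $\mathbb E\mathbb E_0(\ell-1)^2\to0$. This proves the lemma. ∎

*A common reduction for the lower bounds.* Give $\boldsymbol\pi$ the uniform prior on assignments with the prescribed counts, and give $\mu$ the prior $N(0,s^2I)$. As $s\to\infty$ for fixed $N$, the vector of time averages becomes independent of everything else but $\mu$, in total variation. It therefore suffices to consider randomized estimators that use only the de-meaned panel.

Fix $m\ge2$. Draw $i_0$ uniformly from one type, and distinct $i_1,\dots,i_m$ uniformly from another. Put $\mathcal I=\{i_0,\dots,i_m\}$. Say that $i_0$ is *singled out* if the estimator puts $i_1,\dots,i_m$ in one cluster and $i_0$ in another. Given $\mathcal I$ and the types outside it, $i_0$ is uniform on $\mathcal I$. A partition singles out at most one member of $\mathcal I$. Lemma 3 therefore gives
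$$\mathbb Q(i_0\text{ is singled out})\le\frac1{m+1}+o(1). \tag{7}$$

**Proof of Theorem 1.** *Part 1.* Tildes denote de-meaned data matrices. Obtain $Z^*$ from $Z$ by replacing each overlapping type with $e_1$. Put $Y^*=Z^*\tilde F^\circ$, where $F^\circ$ has columns $f_t^\circ$.

By (4), the $N\times T$ matrix $(z_t)$ has norm $O_p(\sqrt N+\sqrt T)$. Also $\|U-Z^*\|^2\prec\nu$. Hence (5) and (2) give $\|\tilde Y-Y^*\|=O_p(\sqrt N)$. The best rank-$k$ approximation $\hat Y$ then satisfies
$$\|\hat Y-Y^*\|_F^2\le8k\|\tilde Y-Y^*\|^2=O_p(N).$$
Since $Y^*$ has $k$ distinct rows, the matrix of fitted $k$-means centres is also within $O_p(\sqrt N)$ of $Y^*$ in Frobenius norm.

The distinct rows of $Y^*$ are at squared distance at least $2\lambda_{\min}(\Omega)$. By Lemma 2, all but $O_p(N/\sigma)=o_p(N)$ fitted centres are within a third of the minimum separation from their targets. Each group has order $N$ members and there are only $k$ centres, so these series are grouped correctly. Counting all overlapping series as errors adds $N_O/N=O(\|L\|/T)$.

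*Part 2.* We may assume $T\ge\tau$, and then $\sigma=O(1)$. Use the two pure types of Lemma 2(2), let $\theta^*$ be one of them, and take $m=2$. The shifts have norm $O_p(1)$. A Gaussian shift of bounded norm has a likelihood ratio with bounded second moment, so $\mathbb Q$ is contiguous to $\mathbb P$.

A uniformly consistent estimator singles out $i_0$ with $\mathbb P$-probability tending to one. By contiguity the same holds under $\mathbb Q$, contradicting (7). ∎

**Proof of Proposition 1.** The power inequality (Pearcy, 1966) states that $\|\Phi^s\|\le2w^s$ when $\Phi$ has numerical radius $w$. By (1), $X_t$ has bounded covariance. Bernstein's inequalities again give $D_i\asymp d$, at most $Cd$ edges per series, and $\|\Phi-\bar\Phi\|\prec d^{-1/2}$.

Repeat the proof of Lemma 3 with no shift, $M=0$, $\Phi_0=\Phi^-$ and $T_0=\lceil\log^2N\rceil$. Now $u_t^*=\Xi_2\epsilon_{t-1}+(\Xi_1+\Xi_2)\Phi X_{t-2}$. The entries of $\bar\Phi$ are $O(1/N)$, so
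$$\|\Xi_1\Phi\|_F\le\|\Xi_1\bar\Phi\|_F+\|\Xi_1\|_F\|\Phi-\bar\Phi\|=O(N^{-1/2}).$$
Thus $\mathbb E(|u_t^*|^2\mid W)=O(1/N)$. Since $\bar T=o(N)$ and $\bar T=o(d^2)$, the rest of that proof applies. Hence (7) holds with $\mathbb Q=\mathbb P$ for any two pure types, which excludes consistency. ∎

**Proof of Theorem 2.** It suffices to argue along subsequences on which $\sigma/\log N$ and all $r_\theta/\sqrt{\log N}$ have limits, possibly infinite for the former. Pure types have $r_\theta\ge c\sqrt{\log N}$.

*Part 1.* If $\sigma=o(\log N)$, Lemma 2(2) gives $\Gamma\to0$ in probability and there is nothing to prove. Assume therefore that $\sigma\ge c\log N$. Then $T_1/\tau\to\infty$, so the preliminary clustering is consistent. Let $\hat Z$ be its indicator matrix divided by $\sqrt n$. After relabelling, $\hat Z'U=I+o_p(1)$.

Put $w=\hat Z(U'\hat Z)^{-1}$. Its entries are $O(N^{-1/2})$, and $w'U=I$. All data matrices below refer to the periods $t>2T_1$. The cluster averages span the row space of
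$$w'\tilde Y=\tilde F+\mathcal E,\qquad \mathcal E=w'\tilde z.$$

Condition on $W$, the preliminary clustering and the innovations up to time $T_1$. This fixes $w$. Those innovations contribute $R^{t-T_1}z_{T_1}$ to $z_t$, which is smaller than any power of $N$. The rest of $z$ is centred Gaussian with bounded covariance, so $\|\mathcal E\|\prec\sqrt T$.

By Lemma 1(1) and (4), every covariance between $z_{it}$ and a coordinate of $w'z_s$ is $O(N^{-1/2})$. Writing $\tilde z_i$ for the $i$th de-meaned series, the Gaussian bilinear form $\mathcal E\tilde z_i$ therefore has mean $O(T/\sqrt N)$. The Hanson–Wright inequality and a union bound give
$$\max_i|\mathcal E\tilde z_i|\prec\sqrt T.$$

Put $\Sigma=(\tilde F\tilde F')^{1/2}$, $O=\tilde F'\Sigma^{-1}$ and $O_1=O+\mathcal E'\Sigma^{-1}$. The columns of $O$ are orthonormal and orthogonal to constants, and those of $O_1$ span the regressors. By Lemma 2 and (5), $\lambda_{\min}(\Sigma)\ge\sqrt N$ with probability tending to one, and $\|\Sigma\|\prec\sqrt{N\tau/g}$. Hence $\|O_1-O\|\prec\sqrt{\tau/N}$. The $i$th de-meaned series $\tilde y_i$ satisfies
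$$O_1'\tilde y_i=\Sigma U_{i\cdot}'+O'z_i+(O_1-O)'O\Sigma U_{i\cdot}'+\Sigma^{-1}\mathcal E\tilde z_i.$$
The last two terms are $O_\prec(\sqrt{\nu\tau/g})$. Also $\Sigma U_{i\cdot}'=\Sigma\pi_i/\sqrt n+O_\prec(\nu\sqrt{\tau/g})$.

To treat $O'z_i$, write
$$z_t-\zeta_t=-VV'\zeta_t+\sum_{s\ge1}R^sP\zeta_{t-s}+\sum_{s\ge0}R^s(V-U)\eta_{t-s}.$$
The matrix $O$ is a function of $(W,\eta)$. Given these, the first two terms contribute to $O'z_i$ a centred Gaussian vector of variance $O_\prec(1/d)$. Row $i$ of the last term has Euclidean norm $O_\prec(\nu\sqrt{T/N})$ over the window, by Lemma 1.

Finally, orthonormalizing $O_1$ multiplies the coordinates by $I+O_\prec(\sqrt{\tau/N})$, which changes them by $O_\prec(\sqrt{\nu\tau/g})$. We conclude that, up to a common isometry and uniformly in $i$,
$$x_i=\Sigma\pi_i/\sqrt n+\xi_i+o_p(1). \tag{8}$$
Here the $\xi_i=O'\zeta_{i\cdot}$ are independent $N(0,I_k)$, independent of $(W,\eta)$. By (5) and Lemma 2(3), the centres in (8) are at distances $(1+o_p(1))\Delta(\theta,\theta')$.

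The number $n_\theta$ of kept points of type $\theta$ is positive with probability tending to one, and $2\log n_\theta=r_\theta^2+O_p(\log\log N)$. These points are within Hausdorff distance $o_p(\sqrt{\log N})$ of the ball of radius $r_\theta$ about their centre. To see this, fix $u>0$. A Gaussian tail bound excludes points beyond radius $r_\theta+u\sqrt{\log N}$. If $r_\theta=o(\sqrt{\log N})$, this suffices. Otherwise, each ball of radius $u\sqrt{\log N}$ centred in a bounded-size net contains an expected number of points tending to infinity.

On $\{\Gamma>1+\delta\}$, the gaps between the balls are at least a fixed fraction of the distances $\Delta$. By Lemma 2(1), they exceed $3u\sqrt{\log N}$ outside an event whose limiting probability tends to zero with $u$. The kept points of each type are connected by links of length $o_p(\sqrt{\log N})$. Single linkage therefore separates the types.

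The nearest-neighbour step is then correct for every series with $|\xi_i|\le r_{\pi_i}+u\sqrt{\log N}$. The expected number of other series is at most
$$\sum_\theta N_\theta e^{-r_\theta^2/2}N^{-c}=O((K+1)N^{-c}).$$
By Markov's inequality there are at most $K$ of them with probability tending to one. Let $u\to0$.

*Part 2.* For a pair of types, put $\mathcal D=\{\Delta(\theta,\theta')\le(1-\delta)(r_\theta+r_{\theta'})\}$. Order the pair so that $r_\theta\le r_{\theta'}$. We first show that, if $r_{\theta'}\ge c\sqrt{\log N}$, then under the prior
$$\mathbb P(|\mathcal M|\le K,\ \mathcal D)\to0. \tag{9}$$

Fix $m\ge2$. Independently of the data, choose a uniformly random block $\mathcal B_0$ of type $\theta$, and disjoint uniformly random blocks $\mathcal B_1,\dots,\mathcal B_m$ of type $\theta'$. A block of type $\vartheta$ has size $\lceil N_\vartheta/((K+1)\log N)\rceil$.

Let $\mathcal S$ be the event that the estimator puts $\mathcal B_0$ in one cluster and all the other blocks in a second cluster. The blocks meet a given set of $K$ series with probability at most $(m+1)(1/\log N+K/\min_\vartheta N_\vartheta)$. Hence
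$$\mathbb P(|\mathcal M|\le K,\ \mathcal D)\le\mathbb P(\mathcal S\cap\mathcal D)+o(1).$$

Put $\lambda=\lim r_\theta/(r_\theta+r_{\theta'})$ and $\theta^*=\theta+\lambda(\theta'-\theta)$. Draw $i_l$ uniformly from $\mathcal B_l$, and form $\mathbb Q$ from $\mathcal I=\{i_0,\dots,i_m\}$. Condition on $\boldsymbol\pi$, $W$, $\eta$ and the blocks, and average over the $i_l$. The likelihood ratio of $\zeta$ is a product of independent block averages $|\mathcal B_l|^{-1}\sum_{i\in\mathcal B_l}\ell_i$. Here $\ell_i$ is the likelihood ratio for the shift $\psi_{i\cdot}$.

If $\lambda=0$, the shifts in $\mathcal B_0$ have norm $o_p(1)$, so that average tends to one in $L^1$. In every other case, Lemma 3 shows that on $\mathcal D$, outside an event of vanishing probability,
$$\max_{i\in\mathcal B_l}|\psi_{i\cdot}|\le(1-\delta/2)\sqrt{2\log|\mathcal B_l|},\qquad |\mathcal B_l|\to\infty.$$
For independent centred variables and $1\le p\le2$, the $p$th absolute moment of a sum is at most twice the sum of the $p$th absolute moments (von Bahr and Esseen, 1965). Take $p=1+\delta/2$ and use $\mathbb E\ell_i^p=e^{p(p-1)|\psi_{i\cdot}|^2/2}$. Then
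$$\mathbb E\Big|\frac1{|\mathcal B_l|}\sum_{i\in\mathcal B_l}(\ell_i-1)\Big|^p\le8|\mathcal B_l|^{-(p-1)\{1-p(1-\delta/2)^2\}}\to0.$$

The event $\mathcal S$ does not involve the choice of the $i_l$, and $\mathcal D$ depends only on $\eta$. Therefore $\mathbb P(\mathcal S\cap\mathcal D)\le\mathbb Q(\mathcal S)+o(1)$. On $\mathcal S$ the series $i_0$ is singled out, so (7) bounds this by $1/(m+1)+o(1)$. Since $m$ is arbitrary, (9) follows.

If $\sigma=o(\log N)$, the pure pair of Lemma 2(2) has $\mathbb P(\mathcal D)\to1$, and (9) finishes the proof. Otherwise, Lemma 2(1) gives $\mathbb P(\mathcal D)\to0$ for every pair with $r_{\theta'}=o(\sqrt{\log N})$. Then (9) holds for all pairs, and a union bound proves part 2. ∎

**Proof of Corollary 1.** We have $\mathcal R\ge c/\|L\|$ for all pairs, and $\mathcal R\le C/\|L\|$ for the pure pair of Lemma 2(2). Thus $T^*\asymp\|L\|\log N$.

The subspace $\mathbf 1^\perp$ is invariant under $L$ and contains every $\theta-\theta'$. Let $\lambda$ be the smallest eigenvalue of $L$ on it. The Gaussian process $(\theta-\theta')'f_t^\circ$ has variance $(1+o(1))n\mathcal R/2$, and its autocorrelation at lag $s$ lies in $[0,(1-\lambda/n)^s]$. For $T\ge cT^*$ we have $T\lambda/n\to\infty$. Chebyshev's inequality gives $\Delta^2=(1+o_p(1))T\mathcal R/2$, and hence $\Gamma^2=(1+o_p(1))T/T^*$. Apply Theorem 2. Shorter panels cannot do better, since observations can be discarded. ∎

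**Proof of Corollary 2.** We have
$$f_t^\circ-f_0^\circ=\sum_{s=1}^t\eta_s-\frac Ln\sum_{s=0}^{t-1}f_s^\circ,\qquad \mathbb E|Lf_s^\circ/n|^2\le k\|L\|/n.$$
Since $T\|L\|/n\to0$, the second sum is $o_p(\sqrt T)$ uniformly in $t\le T$. Donsker's theorem gives $n\Omega/T^2\Rightarrow\mathcal G$. Each limiting quadratic form has a continuous law, so the limit of $\Gamma$ has no atom at one. Apply Theorem 2 and let $\delta\to0$.

Pure types have $\gamma_\theta>0$, and the support of $\mathcal G$ contains arbitrarily small and arbitrarily large multiples of the identity. The limiting probability is therefore neither zero nor one. ∎
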